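# On the Limiting Distribution of Expression Trees under Subtree Crossover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genetic programming (GP) learns a predictor by recombining expression trees. The distribution that recombination approaches without selection is the inductive bias of this search. Poli, Langdon and Dignum conjectured that subtree crossover drives tree sizes to a Lagrange distribution of the second kind, and the crossover-bias theory of bloat rests on this conjecture. We prove it in the infinite-population model, for every finite vocabulary and every initial population of finite mean size. The limit separates into two parts: the structure is a size-biased Galton–Watson tree, and the numerical constants are independent draws from their pooled initial distribution. We also determine the exponent of the worst-case convergence time. If the initial trees have at most $s$ nodes, then $s^{2+o(1)}$ generations suffice. The exponent $2$ cannot be improved when unary and binary operators are available.

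**Keywords:** Genetic programming · Subtree crossover · Inductive bias.

## 1 Introduction

Genetic programming (GP) [10] fits a model to data by evolving a population of expression trees, and it is a standard method for symbolic regression. Two mechanisms decide which hypotheses it examines. Selection uses the data. Subtree crossover does not: it replaces a random subtree of one parent by a random subtree of another. Crossover preserves the mean size of the population but changes its distribution. This raises a basic question about GP as a learning algorithm: toward which distribution over hypotheses does crossover move, and how quickly?

Poli, Langdon and Dignum [13] proposed an answer for trees whose operators all have arity $a$. They gave theoretical and experimental evidence that the number of internal nodes approaches the distribution

$$
\Pr\{i\}=(1-ap_a)\binom{ai+1}{i}(1-p_a)^{(a-1)i+1}p_a^{\,i} \tag{1}
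$$

for a constant $p_a$. Dignum and Poli extended the prediction to mixed arities [5, 7] and studied how labels diffuse through the population [6]. The prediction underlies the crossover-bias explanation of bloat [14] and the operator-equalisation methods derived from it [18]. We know of no proof of convergence, and no bound on the convergence time, for any vocabulary with an operator of arity at least two.

More is known in neighboring settings. For strings of fixed length, convergence is Geiringer's theorem [8], and rates are available [3, 16]. Extensions to trees cover homologous crossover [11]. For unary trees, the fixed point of the size distribution is known [15], and convergence has been proved for a continuous analogue [9]. Entropy is also a known Lyapunov function for reversible quadratic systems [3, 17].

Two difficulties remain for subtree crossover. A given node of a tree with $n$ nodes is selected with probability $1/n$, so large trees change slowly. Moreover, a vanishing fraction of very large trees could absorb a constant fraction of all nodes. Such an escape of mass does occur in related aggregation models [2].

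In this paper, we prove the conjecture and give a rate with the optimal exponent. Our treatment of constants draws on the generalization analysis of Nomura, Hamano and Ono [12]. They separate the structure of an expression from its constants, and they charge the structure a cost that is linear in its size because trees are only exponentially numerous. A similar separation appears in the population dynamics. For structures, an analogous linear cost reduces the control of entropy to the control of sizes. For constants, we label each one by the structure in which it originated, which costs only the logarithm of the number of structures.

Two new estimates complete the argument: an inequality for the entropy dissipated by one crossover, and a bound on the sizes that crossover can create. We combine them by an interpolation that follows Toscani and Villani [19].

Section 2 defines the model, and Section 3 states the theorem. Section 4 contains the proof. Section 5 relates the result to GP practice, and Section 6 concludes.

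## 2 Setup

### 2.1 Structures, Constants, and Populations

Let $\mathcal V$ be a finite vocabulary. Each symbol $f$ has an arity $a_f\in\{0,\dots,a_{\max}\}$, where $a_{\max}\ge1$. Symbols of arity zero are terminals. One terminal, $c$, may stand for a numerical constant.

**Definition 1 (Structure and expression).** A *structure* $T$ is a finite rooted ordered tree labeled by $\mathcal V$, in which a node labeled $f$ has $a_f$ children. We write $n=|T|$ for its number of nodes and $N_f(T)$ for the number labeled $f$. An *expression* is a pair $(T,\theta)$ with $\theta\in\mathbb R^{N_c(T)}$.

The *word* of $T$ lists its labels in preorder. It ends at the first position where the running sum of $a_f-1$ equals $-1$. The word determines $T$, and it is never a proper prefix of the word of another structure. In particular, the set $\mathcal T_s$ of structures with at most $s$ nodes satisfies

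$$
\log|\mathcal T_s|\le \log s+s\log|\mathcal V| . \tag{2}
$$

A depth-aware count is given in [12]. We need only the linear growth in $s$.

A *population* is a probability law $\tilde\mu$ on expressions, and $\mu$ denotes its marginal on structures. We write $\mathrm{KL}$ for relative entropy and $\mathrm{TV}$ for total variation distance. We use the chain rule, convexity, data processing and Pinsker's inequality in their standard forms [4].

### 2.2 Subtree Crossover

A node $v$ splits $T$ into the subtree $S$ rooted at $v$ and a *context* $X$, which is $T$ with a hole in place of $S$. We write $T=X[S]$. The hole is not counted in $|X|$. Pairs $(T,v)$ correspond bijectively to pairs $(X,S)$.

**Definition 2 (Crossover dynamics).** Draw $T\sim\mu$ and a uniform node of $T$. The resulting pair has law

$$
\mu^\bullet(X,S)=\frac{\mu(X[S])}{|X[S]|}.
$$

Let $\alpha$ and $\beta$ be its marginals, and let $Q\mu$ be the law of $X[S]$ under $\alpha\otimes\beta$. The population evolves by $\mu_{t+1}=Q\mu_t$. Constants travel with their leaves, which defines $\tilde\mu_t$.

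This is crossover with uniform crossover points in an infinite population without selection. The law $\beta$ is the fringe distribution of $\mu$ in the sense of Aldous [1].

We assume that $M=\mathbb E_{\mu_0}n$ is finite. Since $N_f(X[S])=N_f(X)+N_f(S)$, the means

$$
b_f=\mathbb E_{\mu_t}N_f
$$

do not depend on $t$. We delete from $\mathcal V$ all symbols with $b_f=0$. Counting nodes and edges gives $\sum_f b_f=M$ and $\sum_f b_f(1-a_f)=1$.

### 2.3 Lagrange Laws

Call a positive probability vector $q$ on $\mathcal V$ *subcritical* if $\sum_f a_fq_f<1$. For such a vector, put

$$
g_q(T)=\prod_f q_f^{N_f(T)},\qquad h(q)=\frac1{1-\sum_f a_fq_f}.
$$

Thus $g_q$ is the Galton–Watson law obtained by drawing labels independently from $q$. Its mean size is $h(q)$.

**Definition 3 (Lagrange law).** The Lagrange law with parameter $q$ is $\lambda_q(T)=|T|\,g_q(T)/h(q)$.

With $g_q(X)$ defined by the same product, we have

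$$
\lambda_q^\bullet(X,S)=\frac{g_q(X)}{h(q)}\cdot g_q(S). \tag{3}
$$

The context and the subtree are independent, so $Q\lambda_q=\lambda_q$.

**Lemma 1 (Matching the conserved means).** Exactly one Lagrange law $\lambda=\lambda_p$ satisfies $\mathbb E_\lambda N_f=b_f$ for all $f$. It is given by

$$
p_f\propto\frac{b_f}{a_f+u},\qquad\text{where } u\ge1 \text{ solves }\quad u=1+\sum_f\frac{b_f\,a_f(a_f-1)}{a_f+u}, \tag{4}
$$

and $h(p)\le M$. Moreover, for every subcritical $q$ and every integer $k\ge1$,

$$
\mathbb E_{\lambda_q}n^k\le C(k,a_{\max})\,h(q)^{2k+1}. \tag{5}
$$

*Proof.* A context consists of a path to the hole and side trees. A path node labeled $f$ has $a_f$ choices for continuing the path and carries $a_f-1$ side trees. Hence, under (3), the path has geometric length and contains on average $h(q)a_fq_f$ nodes labeled $f$.

The side trees and $S$ have law $g_q$, and their expected number is $u(q)=1+h(q)\sum_f a_f(a_f-1)q_f$. Each contains on average $h(q)q_f$ nodes labeled $f$. Therefore

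$$
\mathbb E_{\lambda_q}N_f=h(q)\,q_f\,\bigl(a_f+u(q)\bigr).
$$

If these means equal $b_f$, then $q$ and $u(q)$ satisfy (4). The equation for $u$ has exactly one solution, because its right side is continuous, nonincreasing and at least one. This proves uniqueness.

Conversely, let $u$ solve (4), and set $h=\sum_f b_f/(a_f+u)\le M$. Multiply the identity

$$
\frac{u(1-a_f)}{a_f+u}=(1-a_f)+\frac{a_f(a_f-1)}{a_f+u}
$$

by $b_f$ and sum over $f$. This gives $\sum_f(1-a_f)p_f=1/h$. Thus $p$ is subcritical, $h(p)=h$ and $u(p)=u$, so the means match.

Finally, Hoeffding's inequality for the running sum of $a_f-1$ gives

$$
g_q(n>j)\le\exp\bigl(-2j/(a_{\max}h(q))^2\bigr).
$$

Hence $\mathbb E_{g_q}n^{k+1}\le Ch(q)^{2k+2}$, which is (5). ∎

If $c$ occurs, let $\nu(E)=\mathbb E_{\tilde\mu_0}\#\{j:\theta_j\in E\}/b_c$ be the pooled law of the initial constants. Let $\tilde\lambda$ be the law of an expression with structure drawn from $\lambda$ and constants drawn independently from $\nu$.

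## 3 Main Result

The following theorem identifies the limit of crossover and the time needed to approach it.

**Theorem 1 (Convergence of subtree crossover).**

**(a)** For every initial population of finite mean size,

$$
\mathrm{KL}(\mu_t\Vert\lambda)\downarrow0\qquad\text{and}\qquad \mathrm{TV}(\tilde\mu_t,\tilde\lambda)\to0 .
$$

**(b)** If $\mu_0$ is supported on $\mathcal T_s$, then for all integers $k,t\ge1$,

$$
\mathrm{KL}(\mu_t\Vert\lambda)\le C_1\log(2|\mathcal V|)\,s^4\Bigl(\frac{s^2}{t}\Bigr)^{k},
\qquad
\mathrm{TV}(\tilde\mu_t,\tilde\lambda)\le C_2\,s^3\Bigl(\frac{s^2}{t}\Bigr)^{k}.
$$

Here $C_1$ depends only on $k$ and $a_{\max}$, and $C_2$ depends also on $|\mathcal V|$.

**(c)** Suppose that symbols of arities $0$, $1$ and $2$ are available. For every $\eta>0$ there is $\varepsilon>0$ such that, for all large $s$, some $\mu_0$ supported on $\mathcal T_s$ satisfies

$$
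\mathrm{TV}(\mu_t,\lambda)\ge\varepsilon\qquad\text{for all }t\le s^{2-\eta}.
$$

There are $\binom{ai+1}{i}/(ai+1)$ shapes of $a$-ary trees with $i$ internal nodes, and each has $ai+1$ nodes. For a vocabulary of arity $a$, the number of internal nodes under $\lambda$ therefore has exactly the distribution (1), with $p_a$ the total weight of the operators. Thus part (a) proves the conjecture of [13].

Taking $k\ge4/\eta$ in part (b) shows that $O(s^{2+\eta}\varepsilon^{-\eta})$ generations give accuracy $\varepsilon$, for every fixed $\eta>0$. Part (c) shows that the exponent $2$ is optimal.

## 4 Proof

The proof has four ingredients. Section 4.1 bounds the entropy dissipated in one generation. Section 4.2 controls large trees. Section 4.3 reduces constants to structures, and Section 4.4 constructs a slowly converging population. Section 4.5 combines them.

Unless stated otherwise, $C$ denotes a constant that depends only on $a_{\max}$ and on the order of the moment under consideration.

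### 4.1 Entropy Dissipation

Let $I(\mu)$ be the mutual information between $X$ and $S$ under $\mu^\bullet$.

**Lemma 2 (Monotonicity).** For every subcritical $q$,

$$
\mathrm{KL}(Q\mu\Vert\lambda_q)+I(\mu)\le \mathrm{KL}(\mu\Vert\lambda_q),
\qquad
\mathrm{KL}(\beta\Vert g_q)\le\mathrm{KL}(\mu\Vert\lambda_q).
$$

*Proof.* Choosing a uniform node does not change relative entropy. By (3) and the chain rule,

$$
\mathrm{KL}(\mu\Vert\lambda_q)=\mathrm{KL}(\mu^\bullet\Vert\lambda_q^\bullet)=I(\mu)+\mathrm{KL}(\alpha\otimes\beta\Vert\lambda_q^\bullet).
$$

Apply data processing to the maps $(X,S)\mapsto X[S]$ and $(X,S)\mapsto S$. ∎

Write $H_t=\mathrm{KL}(\mu_t\Vert\lambda)$. The cost of a structure under $\lambda$ is at most linear in its size:

$$
\log\frac1{\lambda(T)}\le \log h(p)+|T|\max_f\log\frac1{p_f}. \tag{6}
$$

Hence $H_0<\infty$. By Lemma 2, $H_t$ is nonincreasing and $I(\mu_t)\to0$.

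In the next two lemmas, $\mu$ is any one of the laws $\mu_t$. Let $F$ be the label of the crossover point, and let $q$ be its law, so that $q_f=\mathbb E_\mu[N_f/n]>0$. Since $\sum_f a_fN_f=n-1$,

$$
1-\sum_f a_fq_f=\mathbb E_\mu[1/n]\ge 1/M. \tag{7}
$$

Thus $q$ is subcritical and $h(q)\le M$. Define

$$
e(T)=\mu(T)\log\frac{\mu(T)}{\lambda_q(T)}-\mu(T)+\lambda_q(T)\ \ge\ 0 .
$$

**Lemma 3 (Dissipation inequality).**

$$
\mathrm{KL}(\mu\Vert\lambda)\le\sum_T e(T),\qquad I(\mu)\ge\sum_T\frac{e(T)}{|T|}.
$$

*Proof.* The function $\log(\lambda/\lambda_q)$ is affine in the counts $N_f$, so it has the same mean under $\mu$ and $\lambda$. Therefore

$$
\sum_Te(T)=\mathrm{KL}(\mu\Vert\lambda_q)=\mathrm{KL}(\mu\Vert\lambda)+\mathrm{KL}(\lambda\Vert\lambda_q),
$$

which gives the first claim.

For the second, let $P$ be the part of the word of $T$ that precedes the crossover point. It is determined by $X$, while $F$ is determined by $S$. Hence $I(\mu)\ge I(P;F)$.

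Let $W(z)$ be the sum of $\mu(T)/|T|$ over all structures whose word begins with $z$. If $z$ is a proper prefix of a word, then $\Pr(P=z)=W(z)$ and $\Pr(P=z,F=f)=W(zf)$. Writing $f_1\cdots f_n$ for the word of $T$, we obtain

$$
I(P;F)=\sum_T\frac{\mu(T)}{|T|}\sum_{i=1}^{n}\log\frac{W(f_1\cdots f_i)}{W(f_1\cdots f_{i-1})\,q_{f_i}} .
$$

The series converges absolutely because $F$ takes finitely many values. The inner sum telescopes. The value of $W$ is $\mu(T)/|T|$ at the full word, and $1/h(q)$ at the empty word by (7). Thus

$$
I(P;F)=\sum_T\frac{\mu(T)}{|T|}\log\frac{\mu(T)}{\lambda_q(T)} .
$$

Both $\sum_T\mu(T)/|T|$ and $\sum_T\lambda_q(T)/|T|$ equal $1/h(q)$, so the right side is $\sum_Te(T)/|T|$. ∎

*Remark 1 (Effect of size).* The two sums in Lemma 3 differ only by the factor $1/|T|$. Slow convergence is therefore possible only when the discrepancy $e$ is carried by large trees.

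**Lemma 4 (Interpolation).** For every integer $k\ge1$,

$$
\mathrm{KL}(\mu\Vert\lambda)^{k+1}\le C\,I(\mu)^k\Bigl(\log(2|\mathcal V|)\,\bigl(\mathbb E_\mu n^{2k+2}\bigr)^{1/2}+M^{2k+1}\Bigr).
$$

*Proof.* By Lemma 3 and Hölder's inequality, the left side is at most $I(\mu)^k\sum_T|T|^ke(T)$. Since $e\le\mu\log(1/\lambda_q)+\lambda_q$ and $h(q)\le M$,

$$
\sum_T|T|^ke(T)\le(\log M)\,\mathbb E_\mu n^k+\mathbb E\Bigl[n^{k+1}\log\frac1{q_F}\Bigr]+\mathbb E_{\lambda_q}n^k .
$$

The first term is at most $\mathbb E_\mu n\,\mathbb E_\mu n^k\le(\mathbb E_\mu n^{2k+2})^{1/2}$. The third is at most $CM^{2k+1}$ by (5).

For the second term, a union bound gives $\Pr(\log(1/q_F)>\log|\mathcal V|+z)\le e^{-z}$. Hence $\log(1/q_F)$ has $L_2$ norm at most $\log|\mathcal V|+\sqrt2$, and the Cauchy–Schwarz inequality completes the proof. ∎

### 4.2 Growth of Tree Sizes

Suppose that a statistic decomposes as $V(X[S])=V(X)+V(S)+J(X,S)$, with all terms integrable. Crossover preserves the two marginals, so

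$$
\mathbb E_{Q\mu}V-\mathbb E_\mu V=\mathbb E_{\alpha\otimes\beta}J-\mathbb E_{\mu^\bullet}J . \tag{8}
$$

We call the two terms on the right the *gain* and the *loss*. We first use (8) to rule out an escape of mass.

**Lemma 5 (Uniform integrability).** There are times $\tau_i\to\infty$ such that

$$
\lim_{j\to\infty}\limsup_{i\to\infty}\mathbb E_{\mu_{\tau_i}}[n;\,n>j]=0 .
$$

*Proof.* Let $(X_v,S_v)$ be the split of $T$ at $v$. The sum $\sum_v|X_v||S_v|$ equals the sum of the distances between all unordered pairs of nodes. Let $d(j)$ be the infimum of this sum divided by $|T|^2$, over structures with $|T|\ge j$. Balls of fixed radius have bounded size, so $d(j)\to\infty$.

For an integer $i\ge1$, let $\Phi(z)=z^2/(2i)$ for $z\le i$, and $\Phi(z)=z-i/2$ for $z\ge i$. Then

$$
0\le\Phi(y+z)-\Phi(y)-\Phi(z)\le yz/i,
$$

with equality on the right when $y+z\le i$. Applying (8) to $V=\Phi(n)$ gives

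$$
\mathbb E_{\mu_{\tau+1}}\Phi(n)-\mathbb E_{\mu_\tau}\Phi(n)\le\frac{M^2-\mathbb E_{\mu_\tau}[n\,d(n);\,n\le i]}{i}. \tag{9}
$$

By dominated convergence, $\epsilon_i=\mathbb E_{\mu_0}\Phi(n)\to0$. Put $t_i=\lceil i\epsilon_i+\sqrt i\,\rceil$ and sum (9) over $\tau<t_i$. The average of $\mathbb E_{\mu_\tau}[n\,d(n);n\le i]$ over these times is at most $M^2+1$. So this quantity is at most $3(M^2+1)$ at some time $\tau_i\in[t_i/2,t_i)$.

Inequality (9) also gives

$$
\mathbb E_{\mu_{\tau_i}}[n;\,n>i]\le2\,\mathbb E_{\mu_{\tau_i}}\Phi(n)\le2\epsilon_i+2M^2t_i/i\to0 .
$$

The upper limit in the statement is therefore at most $3(M^2+1)/d(j)$. ∎

A polynomial rate requires a finer estimate. We obtain it by counting tuples of nodes that lie close together.

**Lemma 6 (Quadratic size scale).** If $\mu_0$ is supported on $\mathcal T_s$, then for all integers $j,t\ge1$,

$$
\frac1t\sum_{\tau<t}\mathbb E_{\mu_\tau}n^j\le C\,s^{2j+3}.
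$$

*Proof.* Every $\mu_\tau$ has finite support. Set $r=j+1$. For an ordered tuple $x$ of nodes, with repetitions allowed, let $\ell(x)$ be the number of edges of the smallest connected subgraph containing $x$. For the current population $\mu=\mu_\tau$, define

$$
\langle\varphi\rangle_i=\mathbb E_\mu\Bigl[\frac1n\sum_{x\in T^i}\varphi(\ell(x))\Bigr].
$$

In particular, $\langle1\rangle_r=\mathbb E_\mu n^j$.

We apply (8) to $V(T)=\sum_{x\in T^r}\varphi(\ell(x))$ for two choices of $\varphi$. The term $J$ collects the tuples that meet both $X$ and $S$. Exactly $\ell(x)$ crossover points split a tuple $x$, so the loss is $\langle\ell\varphi\rangle_r$. We also use the following consequence of the log-convexity of moments:

$$
\mathbb EY^a\,\mathbb EY^b\le\mathbb EY\,\mathbb EY^{a+b-1}\qquad(Y\ge0,\ a,b\ge1). \tag{10}
$$

*Step 1: most tuples span $O(s)$ edges.* Take $\varphi=1$. By (10) and $M\le s$, the gain is at most

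$$
\sum_{b=1}^{r-1}\binom rb\mathbb E_\mu n^{r-b}\,\mathbb E_\mu n^b\le2^rs\,\langle1\rangle_r .
$$

Summing (8) over $\tau<t$ gives $\sum_\tau\langle\ell\rangle_r\le s^r+2^rs\sum_\tau\langle1\rangle_r$. Put $R=2^{r+1}s$. Since $1\le\mathbf 1_{\ell\le R}+\ell/R$, it follows that

$$
\sum_{\tau<t}\langle1\rangle_r\le s^{r-1}+2\sum_{\tau<t}\langle\mathbf 1_{\ell\le R}\rangle_r . \tag{11}
$$

*Step 2: the gain for a decaying weight.* Now take $\varphi(\ell)=(\ell+1)^{-r-2}$, and let $\chi(\ell)=(\ell+1)^{-r-1}$. The loss is $\langle\chi-\varphi\rangle_r$. Comparison with an integral gives

$$
\sum_{i\ge0}\varphi(\ell+i)\le\varphi(\ell)+\frac{\chi(\ell)}{r+1}\le2\chi(\ell). \tag{12}
$$

Let $G_b$ be the gain from tuples with $b$ coordinates in $S$, for $1\le b\le r-1$. Write $y$ for these coordinates, $x$ for the others, and $v$ for the root of $S$. Then

$$
\ell(x,y)=\ell(x,v)+i+\ell(y),
$$

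where $i$ is the distance from $v$ to the lowest common ancestor of $y$.

In the parent that supplies $X$, the pair $(x,v)$ is a tuple of $r-b+1$ nodes. In the parent that supplies $S$, the tuple $y$ and the number $i$ determine the crossover point, since a node has at most one ancestor at each distance. The parents are independent. Hence

$$
G_b\le\binom rb\sum_{\ell_1,\ell_2\ge0}\langle\mathbf 1_{\ell=\ell_1}\rangle_{r-b+1}\,\langle\mathbf 1_{\ell=\ell_2}\rangle_b\sum_{i\ge0}\varphi(\ell_1+\ell_2+i). \tag{13}
$$

Let $B_L$ be the number of nodes within distance $L$ of a uniform node of $T\sim\mu$. For $1\le i\le r$,

$$
\langle\mathbf 1_{\ell\le L}\rangle_i\le\mathbb EB_L^{\,i-1}\le\langle\mathbf 1_{\ell\le rL}\rangle_i . \tag{14}
$$

*Step 3: the case $b=1$.* Here $\ell_2=0$ and $\langle1\rangle_1=1$. By (12) and (13),

$$
G_1-\langle\chi-\varphi\rangle_r\le\Bigl\langle(r+1)\varphi-\frac\chi{r+1}\Bigr\rangle_r\le C-\frac{\langle\chi\rangle_r}{2(r+1)} .
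$$

For the last step, $(r+1)\varphi\le\chi/(2(r+1))$ whenever $\ell+1\ge2(r+1)^2$. Smaller values of $\ell$ contribute at most $C$, by (14) and the bound on the arity.

*Step 4: the case $b\ge2$.* Put $\omega_L=\chi(L)-\chi(L+1)$ for $L\ge0$. These weights sum to one, and

$$
\chi(\ell_1+\ell_2)\le\sum_L\omega_L\mathbf 1_{\ell_1\le L}\mathbf 1_{\ell_2\le L}.
$$

Using (12)–(14), then (10) and $\mathbb EB_L\le s$, we get

$$
G_b\le2\binom rb\sum_L\omega_L\,\mathbb EB_L^{\,r-b}\,\mathbb EB_L^{\,b-1}\le2\binom rb\sum_L\omega_L\,s\,\mathbb EB_L^{\,r-2}.
$$

For every $\zeta>0$ we have $sB_L^{\,r-2}\le\zeta B_L^{\,r-1}+\zeta^{2-r}s^{r-1}$. Moreover, (14) gives

$$
\sum_L\omega_L\,\mathbb EB_L^{\,r-1}\le\bigl\langle\chi(\lceil\ell/r\rceil)\bigr\rangle_r\le r^{r+1}\langle\chi\rangle_r .
$$

Choosing $\zeta$ small in terms of $r$ yields

$$
\sum_{b\ge2}G_b\le\frac{\langle\chi\rangle_r}{4(r+1)}+Cs^{r-1}.
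$$

*Step 5: summation over time.* Steps 3 and 4 show that

$$
\mathbb E_{\mu_{\tau+1}}V-\mathbb E_{\mu_\tau}V\le Cs^{r-1}-\frac{\langle\chi\rangle_r}{4(r+1)} .
$$

Since $V\ge0$ and $\mathbb E_{\mu_0}V\le s^r$, we obtain $\sum_{\tau<t}\langle\chi\rangle_r\le Cts^r$. Substituting $\mathbf 1_{\ell\le R}\le(R+1)^{r+1}\chi$ into (11) gives $\sum_{\tau<t}\langle1\rangle_r\le Cts^{2r+1}$, which is the claim. ∎

### 4.3 Numerical Constants

The initial constants may depend on each other and on the structure in any way. Their relative entropy with respect to $\tilde\lambda$ can be infinite. We therefore replace them by finitely many tags.

Fix integers $s,L\ge1$. Give each initial expression an independent uniform color $\xi\in\{1,\dots,L\}$. If its structure $T$ lies in $\mathcal T_s$, replace its $j$-th constant by the new terminal $(T,j,\xi)$. Otherwise, replace all its constants by a new terminal $*$.

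Let $\mu'_t$ be the evolution of the tagged population, and let $\lambda'$ be its Lagrange law from Lemma 1. The tagged vocabulary has the same arity bound and satisfies

$$
|\mathcal V'|\le|\mathcal V|+1+sL\,|\mathcal T_s|. \tag{15}
$$

**Lemma 7 (Reduction of constants to structures).**

$$
\mathrm{TV}(\tilde\mu_t,\tilde\lambda)\le2\,\mathrm{TV}(\mu'_t,\lambda')+\frac{\mathbb E_\lambda n^2}{L}+\mathbb E_{\mu_0}[n;\,n>s].
$$

*Proof.* Splitting a terminal into several does not change $u$ in (4). Thus $\lambda'$ is obtained from $\lambda$ by tagging the constant leaves independently, with probabilities proportional to the initial mean counts of the tags.

Let $\mathsf K$ be the kernel that independently replaces each tag by a number. For $(T,j,\xi)$, it uses the initial law of $\theta_j$ given the structure $T$. For $*$, it uses the pooled law of the constants that received this tag. Then $\mathsf K\lambda'=\tilde\lambda$.

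An individual of generation $t$ is built from $2^t$ independent initial expressions, which we call its founders. Condition on their structures, their colors and all crossover points. This determines the tagged tree, and it leaves the constant vectors of different founders independent.

Call the tagged tree *bad* if it contains $*$ or two leaves of the same color. If it is not bad, its constants come from distinct founders, so their conditional law is the one given by $\mathsf K$. Therefore

$$
\mathrm{TV}(\tilde\mu_t,\tilde\lambda)\le\mu'_t(\text{bad})+\mathrm{TV}(\mathsf K\mu'_t,\mathsf K\lambda')\le\lambda'(\text{bad})+2\,\mathrm{TV}(\mu'_t,\lambda').
$$

Under $\lambda'$, a color is repeated with probability at most $\mathbb E_\lambda n^2/L$. The mean number of tags $*$ is at most $\mathbb E_{\mu_0}[n;n>s]$. ∎

*Remark 2 (Cost of the union over structures).* The vocabulary in (15) is exponentially large in $s$, but Lemma 4 depends only on its logarithm. The price of fixing the structure of origin is thus governed by $\log|\mathcal T_s|$, as in the structure-selection term of [12].

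### 4.4 A Slowly Converging Population

We place a few complete binary trees among many long unary chains. Chains accumulate at the leaves of the binary trees and attract almost all later crossover points. The binary nodes then remain trapped in a few large individuals.

**Lemma 8 (Lower bound).** Let $0<\eta\le1/5$. For all large $s$, some $\mu_0$ on $\mathcal T_s$, using one symbol of each arity $0,1,2$, satisfies $\mathrm{TV}(\mu_t,\lambda)\ge\eta^2/100$ for all $t\le s^{2-5\eta}$.

*Proof.* Index the three symbols by their arities. Let $T^*$ be the largest complete binary tree with at most $s$ nodes. Its depth is $D\le\log_2s$, and its number $K$ of internal nodes lies in $[s/5,s/2]$.

Put $\gamma=\eta^2/4$ and $\delta=\gamma/s$. Under $\mu_0$, the structure is $T^*$ with probability $\delta$. Otherwise it is a unary chain whose size is uniform on $\{1,\dots,s\}$. Thus $b_2=\delta K\in[\gamma/5,\gamma/2]$.

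*Step 1: binary nodes are common in the limit.* Under $\lambda^\bullet$, the context contains no binary node with probability

$$
\frac{1-p_1-2p_2}{1-p_1}=\frac1{1+2p_2h(p)}=\frac1u.
$$

Equation (4) reads $(u-1)(u+2)=2b_2$, so $u\le2$ and

$$
\lambda(N_2\ge1)\ge1-1/u\ge b_2/4\ge\gamma/20 . \tag{16}
$$

It remains to show that $\mu_t(N_2\ge1)=o(1)$, uniformly for $t\le s^{2-5\eta}$.

*Step 2: donated subtrees are large at all times.* Take $q_2=s^{-2}$, $q_0=s^{-1}+s^{-2}$ and $q_1=1-q_0-q_2$, so that $h(q)=s$. For large $s$, a chain of size $n\le s$ has $\lambda_q$-probability at least $e^{-2}n/s^2$, and $\lambda_q(T^*)\ge s^{-3s}$. By convexity and $s!\ge(s/e)^s$,

$$
\mathrm{KL}(\mu_0\Vert\lambda_q)\le3+3\gamma\log s .
$$

By Lemma 2, the same bound holds for $\mathrm{KL}(\beta_\tau\Vert g_q)$ at every time $\tau$, where $\beta_\tau$ is the subtree law of $\mu_\tau$.

Let $x=\lceil s^{1-\eta}\rceil$ and $E=\{|S|<x\}$. On $E$, one of the first $x-1$ labels is a terminal, so $g_q(E)\le2s^{-\eta}$. Data processing for the indicator of $E$ gives

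$$
\beta_\tau(E)\le\frac{\mathrm{KL}(\beta_\tau\Vert g_q)+\log2}{\log(1/g_q(E))}\le\frac{3\gamma}{\eta}+o(1)\le\eta . \tag{17}
$$

*Step 3: following one tree.* Draw $T_0\sim\mu_0$. Obtain $T_{\tau+1}$ from $T_\tau$ by replacing the subtree at a uniform node with an independent $S_\tau\sim\beta_\tau$. Then $T_t\sim\mu_t$. Conservation of $b_2$ gives

$$
\mu_t(N_2\ge1)\le\delta+\mathbb E[N_2(T_t);\,T_0\ne T^*]=\delta+\delta\bigl(K-\mathbb E[N_2(T_t)\mid T_0=T^*]\bigr). \tag{18}
$$

Start from $T^*$, and generate the crossover points with independent Poisson clocks of rate one. Call the $K+1$ leaf positions of $T^*$ *slots*.

- Each internal node of $T^*$ has a clock.
- Each slot has clocks numbered $1,2,\dots$. Clock $i$ selects the $i$-th node, in preorder, of the subtree currently in that slot.
- Any other node receives a fresh clock when it is created.

A ring is ignored if its node does not exist. Every current node has exactly one clock, so each successive crossover point is uniform.

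Attach to each ring an independent coin that shows heads with probability $1-\eta$. By (17), we can draw $S_\tau\sim\beta_\tau$ so that heads implies $|S_\tau|\ge x$.

Put $\sigma=s^{-\eta}$. Call a slot or an internal node of $T^*$ *intact* if no internal node of $T^*$ on its root path, including the node itself, rings by clock time $\sigma$. Each is intact with probability at least $1-D\sigma=1-o(1)$.

*Step 4: the number of crossovers in one slot.* For each slot, define a process $Y$ that starts at one. When a clock $i\le Y$ of this slot rings, set $Y=x$ on heads and $Y=i$ on tails. Call this an *update*. These processes are independent of each other and of the clocks of the internal nodes.

Replacing the $i$-th node of a slot by $S$ leaves at least $i-1+|S|$ nodes in the slot. By induction, the slot has at least $Y$ nodes for as long as it exists. This induction also covers rings with $i>Y$, which leave at least $i$ nodes. Hence every update of an intact slot before time $\sigma$ is an actual crossover.

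We bound the mean time from one heads update to the next. Let $\vartheta=1-2\eta$. The mean waiting time in state $y$ is $1/y\le y^{-\vartheta}$. A tails update moves to a uniform state in $\{1,\dots,y\}$, and

$$
\frac1y\sum_{i=1}^yi^{-\vartheta}\le\frac{y^{-\vartheta}}{2\eta}.
$$

Summing over the number of consecutive tails bounds the mean time by

$$
\sum_{j\ge0}\eta^j(2\eta)^{-j}x^{-\vartheta}=2x^{-\vartheta}.
$$

The first update occurs before $\sigma/2$ and shows heads with probability at least $\sigma/5$. Given this, Markov's inequality shows that, with probability at least $1/2$, a further $U=\lfloor\sigma x^\vartheta/8\rfloor$ heads updates occur within time $\sigma/2$. So each slot has at least $U$ updates by time $\sigma$ with probability at least $\sigma/10$.

*Step 5: counting generations.* With probability $1-o(1)$, at least half of the slots are intact. By independence and Chebyshev's inequality, with probability $1-o(1)$ at least $\sigma K/40$ intact slots have $U$ updates each. For large $s$,

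$$
\frac{\sigma KU}{40}=\Omega\bigl(s^{2-5\eta+2\eta^2}\bigr)>s^{2-5\eta}.
$$

On this event, every generation $t\le s^{2-5\eta}$ is reached by clock time $\sigma$, so $T_t$ contains all intact internal nodes. Therefore $\mathbb E[N_2(T_t)\mid T_0=T^*]\ge(1-o(1))K$. By (18), $\mu_t(N_2\ge1)=o(1)$. Comparing with (16) proves the lemma. ∎

### 4.5 Proof of the Main Theorem

*Part (a).* Take the times $\tau_i$ of Lemma 5, and pass to a subsequence along which $\mu_{\tau_i}(T)$ converges for every $T$. Each $\mathcal T_j$ is finite, so Lemma 5 shows that the limit $\mu_\infty$ is a probability law with means $b_f$. The laws of the label at the crossover point converge to the subcritical vector $q_f=\mathbb E_{\mu_\infty}[N_f/n]$.

Since $I(\mu_t)\to0$, Lemma 3 shows that $e(T)\to0$ along this subsequence for every $T$. Hence $\mu_\infty=\lambda_q$, and Lemma 1 gives $\mu_\infty=\lambda$.

In the sum defining $H_{\tau_i}$, the terms with $|T|\le j$ tend to zero. By (6), the remaining terms sum to at most a fixed multiple of $\mathbb E_{\mu_{\tau_i}}[n;n>j]$. Lemma 5 gives $H_{\tau_i}\to0$, and monotonicity gives $H_t\downarrow0$.

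This result applies also to the tagged population. In Lemma 7, let $t\to\infty$ and then $s,L\to\infty$. We obtain $\mathrm{TV}(\tilde\mu_t,\tilde\lambda)\to0$.

*Part (b).* By Lemma 6 and Markov's inequality, at least $t/2$ of the times $\tau<t$ satisfy $\mathbb E_{\mu_\tau}n^{2k+2}\le Cs^{4k+7}$. At each of them, Lemmas 2 and 4 give

$$
H_\tau^{k+1}\le\Gamma\,(H_\tau-H_{\tau+1})^k,\qquad \Gamma=C\log(2|\mathcal V|)\,s^{2k+4}.
$$

We may assume $H_t>0$. At each such time, the convexity of $z^{-1/k}$ yields

$$
H_{\tau+1}^{-1/k}-H_\tau^{-1/k}\ge\frac{H_\tau-H_{\tau+1}}{k\,H_\tau^{1+1/k}}\ge\frac1{k\,\Gamma^{1/k}} .
$$

At all other times the left side is nonnegative. Summing gives $H_t\le\Gamma(2k/t)^k$, which is the first bound.

For the second bound, constants may depend on $|\mathcal V|$. We may assume $z=t/s^2\ge1$. Use Lemma 7 with $L=\lceil z^k\,\mathbb E_\lambda n^2\rceil$. Its last term vanishes, and its middle term is at most $z^{-k}$. By (2), (5) and (15),

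$$
\log(2|\mathcal V'|)\le C(s+\log z)\le Csz.
$$

Apply the first bound to $\mu'_t$ with exponent $2k+1$. This gives $\mathrm{KL}(\mu'_t\Vert\lambda')\le Cs^5z^{-2k}$, and Pinsker's inequality gives $\mathrm{TV}(\mu'_t,\lambda')\le Cs^3z^{-k}$. The second bound follows.

*Part (c).* Apply Lemma 8 with $\min(\eta,1)/5$ in place of $\eta$. ∎

## 5 Connecting the Limit Theorem to GP Practice

The theorem describes crossover alone, so it supplies a baseline against which the effect of selection can be measured. We discuss structures and constants in turn.

### 5.1 Structures

*An implicit prior.* The limit assigns to a structure the code length

$$
\log\frac1{\lambda(T)}=\sum_fN_f(T)\log\frac1{p_f}+\log\frac{h(p)}{|T|}.
$$

Up to a logarithmic term, this is a fixed cost per symbol. By (4), initialization affects these costs only through the mean symbol counts. Two initialization methods with the same counts have the same limit, however different their tree shapes are.

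*Small programs.* With binary operators only, $h=h(p)$ satisfies $h^2+h-1=M$. A single terminal then has limiting probability $(h+1)/(2h^2)$, which is about $1/(2\sqrt M)$. This confirms the premise of the crossover-bias theory that crossover keeps producing very small programs. The further claim of that theory, that selection against these programs causes bloat, lies outside our model.

*Size budgets.* By Lemma 6, the fraction of individuals with more than $s^{2+\eta}$ nodes, averaged over any initial stretch of generations, decays faster than every power of $s$. Without selection, almost all examined structures therefore lie in a set whose logarithmic cardinality is $O(s^{2+\eta})$, even when no size limit is imposed.

### 5.2 Constants

Crossover preserves the pooled distribution of the constants but eventually removes all dependence among them and between them and the structure. In particular, it erases any initial tuning of constants to their expression. Theorem 1(b) bounds the time this takes without any assumption on the magnitude or precision of the constants.

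## 6 Conclusion

We proved that subtree crossover drives every population of finite mean size to an explicit Lagrange law, which settles the conjecture of Poli, Langdon and Dignum in the infinite-population model. The result covers mixed arities, the full distribution of structures and real-valued constants. For vocabularies with unary and binary operators, the worst-case convergence time has exponent two in the initial size bound.

Our analysis assumes uniform crossover points, no selection and no size limit. The lower bound uses unary operators, and we have not determined whether the exponent is smaller without them. It would also be useful to obtain rates that hold uniformly over finite population sizes. A further step is to add selection, and to study the relative entropy from $\lambda$ as a data-dependent replacement for the structure-selection term of [12].
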